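# Active Sequential Two-Sample Testing: Short Proofs of Validity and Power

Claude

*Autonomous unpublished manuscript*

## Abstract

An active sequential two-sample test decides whether features and binary labels are dependent while paying only for the labels it chooses to see. Li et al. (2024) introduced such a test and stated three guarantees: an anytime-valid $p$-value, an optimal asymptotic rate under bimodal querying, and a finite-sample power bound. We give a short proof of each. Validity is one sum over the leaves of a decision tree. Optimality holds because the entropy function lies above its chords. The power bound comes from one scalar inequality used twice, which replaces an invalid step in the original argument and improves a constant.

## 1 Introduction

A two-sample test asks whether two groups of measurements have the same distribution. If group membership is recorded as a binary label, the question is whether the label is independent of the measurement. When labels are expensive, an analyst would like to choose which ones to buy and to stop as soon as the evidence suffices.

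The framework of Li et al. (2024), hereafter *the source*, allows both. A classifier selects the next item and predicts its label. The test rejects once these predictions have beaten the best constant prediction by a factor of $1/\alpha$.

The source's theory consists of Theorems 5.1, 5.4 and 5.10. The first is its headline guarantee, and the last is the one its text calls the main result. We prove all three and keep their numbers.

- **Validity (Theorem 5.1).** The proof is a finite sum. It needs no martingale, maximal inequality or induction on independence.
- **Asymptotic optimality (Theorem 5.4).** One use of concavity replaces a discretization, a linear program, a derivative computation and a limit. We also prove convergence of the statistic, which the source's proof leaves out.
- **Finite-sample power (Theorem 5.10).** A three-step chain of inequalities gives the bound, with the loss $2\sqrt{\epsilon_1}+\sqrt{\epsilon_2}$ reduced to $\sqrt{\epsilon_1}+\sqrt{\epsilon_2}$.

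The last two statements are partly informal in the source, which does not specify how the classifier converges or what "approximately" means. We make both precise and show by examples that some such conditions are necessary.

## 2 Related Works

Lhéritier and Cazals (2018) built a sequential two-sample test from label predictions, assuming a known class prior. Maximizing the null likelihood instead gives the running-MLE test of Wasserman et al. (2020, Section 8). That paper and the source both prove validity by dominating the inverse statistic with a martingale and applying Ville's inequality.

The bimodal query and its analysis by linear programming come from Li et al. (2022). Li et al. (2025) survey this line of work. Hsu and Shekhar (2025) study a different active model, in which the analyst chooses among finitely many sources of paired samples.

Our proofs draw on the following earlier ideas.

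- Summing a likelihood inequality over rejecting outcomes is the argument of Wald (1945), and the leaf identity we use is a weighted form of Kraft's equality. We only observe that conditioning reduces the active test to this setting.
- The chord bound is the Edmundson–Madansky inequality (Madansky, 1959). Reading channel capacity from the graph of entropy goes back to Shannon (1957). It is classical that two inputs suffice when the output is binary (Gallager, 1968, Section 4.5).
- Xu (2021, Lemma 1) bounds entropy differences through cross-entropy, as we do, and continues with total variation, KL or $\chi^2$ estimates. We know of no earlier statement of our Lemma C.1, which uses the second moment of the log-likelihood ratio and has constant one.

## 3 Problem Statement and Preliminaries

### 3.1 Notations

A feature–label pair $(\mathbf S,Z)\in\mathbb R^d\times\{0,1\}$ has law $p(\mathbf s)P(z\mid\mathbf s)$, and $\mathcal S$ is the support of $p$. The null $H_0$ says that $\mathbf S$ and $Z$ are independent, and $H_1$ says that they are not.

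Logarithms are natural, $h$ is the binary entropy function, and $\eta(\mathbf s)=P(1\mid\mathbf s)$. If features are drawn from a law $g$ on $\mathcal S$, the mutual information (MI) between feature and label is

$$I(g)=h\Big(\int\eta\,dg\Big)-\int h(\eta)\,dg. \tag{1}$$

We abbreviate $I(p)$ to $I$.

### 3.2 The problem

The analyst holds a pool $\mathcal S_u$ of i.i.d. features. Given the features, their hidden labels are independent with laws $P(\cdot\mid\mathbf s)$. She labels a random initialization sample and then makes at most $N_q$ further queries, each on a previously unlabeled item. Her choices may depend on all the features, the labels revealed so far, and independent randomness.

### 3.3 Evaluation metrics

Fix a level $\alpha\in(0,1)$. The **Type I error** is the probability of rejecting under $H_0$. The **power** is the probability of rejecting under $H_1$.

## 4 The Testing Statistic

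Before seeing the $i$-th label, the analyst fixes a probabilistic predictor $Q_i(z\mid\mathbf s)$. After $n$ queries, of which $k$ returned label one, she computes

$$W_n=\frac{\hat P(Z^n)}{\prod_{i=1}^nQ_i(Z_i\mid\mathbf S_i)},\qquad \hat P(Z^n)=\max_{\theta\in[0,1]}\theta^k(1-\theta)^{n-k}. \tag{2}$$

A zero denominator gives $W_n=\infty$.

## 5 Guarantees for Active Sequential Testing

### 5.1 The framework

> In round $n$, the analyst selects an item, queries its label and computes $W_n$. She rejects $H_0$ if $W_n\le\alpha$. Otherwise she updates the predictor and continues, retaining $H_0$ if the budget runs out.

### 5.2 The statistic is an anytime-valid $p$-value

**Theorem 5.1.** *Under $H_0$, for every query scheme, every sequence of predictors and every budget,*

$$P_0\big(\exists n\le N_q:\ W_n\le\alpha\big)\le\alpha .$$

Thus neither adaptive labeling nor early stopping inflates the Type I error. The proof, in Appendix A, views the test as a decision tree.

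### 5.3 Asymptotic properties

As in the source, the pool and budget are now unlimited, and the statistic is followed without stopping. Let $\mathcal F_{n-1}$ be the history before round $n$, which determines $Q_n$. Given this history, $(\mathbf S_n,Z_n)$ has law $p_n(\mathbf s)P(z\mid\mathbf s)$, where $p_n$ is set by the query scheme.

The source's definition presupposes that $a=\min_{\mathcal S}\eta$ and $b=\max_{\mathcal S}\eta$ are attained. Put $\mathcal S_{q_0}=\{\eta=a\}$ and $\mathcal S_{q_1}=\{\eta=b\}$. Under $H_1$ we have $a<b$.

**Definition 5.2 (Consistent bimodal query).** A scheme is a *consistent bimodal query* if $p_n$ converges almost surely to a law $p^*$ that is positive on $\mathcal S_{q_0}\cup\mathcal S_{q_1}$ and zero elsewhere.

Convergence here means pointwise convergence of densities with respect to a fixed measure. The two sets may have probability zero, in which case "positive" means full support. We therefore also allow weak convergence when $\eta$ is continuous. In either case (by Scheffé's lemma in the first),

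$$\int f(\eta)\,dp_n\to\int f(\eta)\,dp^*\quad\text{for every continuous } f:[0,1]\to\mathbb R. \tag{3}$$

The source's Remark 5.3 has the predictor converge to $P(z\mid\mathbf s)$. We express this in the source's own measure of approximation error.

**Definition 5.3 (Consistent predictor).** The predictors are *consistent* if, almost surely, the errors

$$e_n=\mathbb E\Big[\log^2\frac{Q_n(Z_n\mid\mathbf S_n)}{P(Z_n\mid\mathbf S_n)}\,\Big|\,\mathcal F_{n-1}\Big]$$

are finite and tend to zero.

For example, it suffices that $\int|Q_n(1\mid\cdot)-\eta|\,dp_n\to0$ with both functions bounded away from $0$ and $1$. Some condition is unavoidable, since $Q_n\equiv\frac12$ gives $W_n\ge1$ for all $n$.

**Theorem 5.4.** *Under $H_1$, there is a consistent bimodal query whose limit $p^*$ satisfies*

$$I^*:=I(p^*)=\max_g I(g)>0 .$$

*For every consistent bimodal query with such a limit, and every consistent sequence of predictors, almost surely*

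$$\overline W_n:=\tfrac1n\log W_n\longrightarrow-I^*\le-I(g)\quad\text{for every law } g\text{ on }\mathcal S .$$

The proof is in Appendix B. As in the source, this is an existence statement, and the scheme may depend on $P(z\mid\mathbf s)$.

**Remark 5.5.** Since $I^*>0$, we have $W_n\to0$, so the test eventually rejects with probability one.

### 5.4 Finite-sample analysis

#### 5.4.1 The two sources of error

Fix a finite partition $\mathcal P$ of $\mathcal S$ into cells of positive probability. Condition on the initialization sample and keep the resulting predictor $Q$ fixed. Write $P_{\mathbf s}=P(\cdot\mid\mathbf s)$ and $Q_{\mathbf s}=Q(\cdot\mid\mathbf s)$. Let $\mathbb E_A$ and $I(A)$ denote expectation and MI given $\mathbf S\in A$.

For laws $u,v$ on $\{0,1\}$, put

$$H(u,v)=\sum_z u_z\log\frac1{v_z},\qquad d(u,v)=\Big(\sum_z u_z\log^2\frac{u_z}{v_z}\Big)^{1/2},$$

where terms with $u_z=0$ vanish.

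**Definition 5.6 ($\mathrm{KL}^2$ approximation errors).**

$$\epsilon_1=\max_{A\in\mathcal P}\mathbb E_A\,d(P_{\mathbf S},Q_{\mathbf S})^2,\qquad \epsilon_2=\max_{A\in\mathcal P}\mathbb E_A\,d(Q_{\mathbf S},P_{\mathbf S})^2 .$$

**Definition 5.7 (Relative entropy variance).**

$$\sigma^2=\max_{A\in\mathcal P\cup\{\mathcal S\}}\operatorname{Var}_A\Big[\log\frac{P(Z\mid\mathbf S)}{P(Z\mid A)}\Big].$$

#### 5.4.2 The active test and the baseline

> Both tests know the class priors. Each samples from one region $A$ and rejects as soon as $\prod_{i\le n}P(Z_i\mid A)/Q(Z_i\mid\mathbf S_i)\le\alpha$.
>
> The **baseline** takes $A=\mathcal S$. The **active test** takes a cell $A^*$ maximizing the estimate $\hat I(A)$, defined as the label entropy $H(Z\mid A)$ minus the average of $H(Q_{\mathbf s},Q_{\mathbf s})$ over the pool points in $A$.

#### 5.4.3 The power bound

We use the source's two assumptions, stating the second in the form in which its proof applies it.

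**Assumption 5.8 (MI gain).** $\max_{A\in\mathcal P}I(A)=I+\Delta$, where $\Delta\ge0$.

**Assumption 5.9 (Large pool).** Pool averages over a cell equal their population values, and the queried pairs are i.i.d. from the chosen region.

Write $N=N_q$. For either test, let $X=\log\big(Q(Z\mid\mathbf S)/P(Z\mid A)\big)$ be the evidence from one query, and let $\nu^2$ be its variance.

Let $r_N$ be the largest difference between the standard normal distribution function $\Phi$ and that of the standardized sum of $N$ independent copies of $X$. When $0<\nu<\infty$, the central limit theorem gives $r_N\to0$. The Berry–Esseen theorem also gives $r_N\le\mathbb E|X-\mathbb EX|^3/(\nu^3\sqrt N)$ (see Shevtsova, 2011).

**Theorem 5.10.** *Suppose Assumptions 5.8 and 5.9 hold, $\epsilon_1<\infty$ and $\nu>0$. Put*

$$m=\begin{cases}I+\Delta-\sqrt{\epsilon_1}-\sqrt{\epsilon_2}&\text{for the active test},\\ I-\sqrt{\epsilon_1}&\text{for the baseline},\end{cases}\qquad B_N=\Phi\left(\frac{\frac{\log\alpha}{\sqrt N}+\sqrt N\,m}{\sigma+\sqrt{\epsilon_1}}\right).$$

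*The power is at least $B_N-o(1)$ as $N\to\infty$ with everything else fixed. For every $N$ with $B_N\ge\frac12$, it is at least $B_N-r_N$.*

The proof is in Appendix C. We note three points.

- **The source's bounds follow.** Its denominator $(\epsilon_1+\sigma^2+2\sigma\sqrt{\epsilon_1})^{1/2}$ equals ours. Its baseline formula is the same, and its active formula has an extra $-\sqrt{\epsilon_1}$ in $m$.
- **One step of its proof needs replacing.** That step asserts $H(P_{\mathbf s},P_{\mathbf s})-H(Q_{\mathbf s},Q_{\mathbf s})\le D_{\rm KL}(Q_{\mathbf s}\|P_{\mathbf s})$ on average over a cell. If $P(1\mid\mathbf s)\equiv\frac14$ and $Q(1\mid\mathbf s)\equiv\frac14-t$ on the cell, with $t>0$ small, the left side has order $t$ and the right side has order $t^2$.
- **The conditions $\nu>0$ and $B_N\ge\frac12$ cannot be dropped.** Let $Z$ be a balanced function of $\mathbf S$, let $\mathcal P=\{\mathcal S\}$, and let $Q(1\mid\mathbf s)\equiv\frac12+\gamma$. At $\gamma=0$ we have $\nu=0$, and the baseline never rejects although $B_N\to\frac12$. For $\alpha=0.05$, $N=10^4$ and sufficiently small $\gamma>0$, its power is still zero, while $B_N\approx0.48$ and $r_N\le0.01$.

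## 6 Conclusion

Each guarantee for active sequential two-sample testing rests on one elementary fact. Predicted probabilities sum to one over a decision tree, entropy lies above its chords, and binary cross-entropy exceeds the predictor's entropy by at most the root mean square log-likelihood ratio. The last fact also repairs and sharpens the finite-sample analysis.

## References

- R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.
- P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
- C.-Y. Hsu and S. Shekhar. Active nonparametric two-sample testing by betting on heterogeneous data sources. arXiv:2512.22403, 2025.
- A. Lhéritier and F. Cazals. A sequential non-parametric multivariate two-sample test. *IEEE Trans. Inform. Theory*, 64, 2018.
- W. Li, G. Dasarathy, K. N. Ramamurthy and V. Berisha. A label-efficient two-sample test. *UAI*, 2022. arXiv:2111.08861.
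- W. Li, P. Kadambi, P. Saidi, K. N. Ramamurthy, G. Dasarathy and V. Berisha. Active sequential two-sample testing. *TMLR*, 2024. arXiv:2301.12616.
- W. Li, V. Berisha and G. Dasarathy. Advanced tutorial: Label-efficient two-sample tests. arXiv:2501.03568, 2025.
- A. Madansky. Bounds on the expectation of a convex function of a multivariate random variable. *Ann. Math. Statist.*, 30, 1959.
- C. E. Shannon. Some geometrical results in channel capacity. *Nachrichtentechnische Zeitschrift*, 10, 1957.
- I. Shevtsova. On the absolute constants in the Berry–Esseen type inequalities for identically distributed summands. arXiv:1111.6554, 2011.
- A. Wald. Sequential tests of statistical hypotheses. *Ann. Math. Statist.*, 16, 1945.
- L. Wasserman, A. Ramdas and S. Balakrishnan. Universal inference. *PNAS*, 117, 2020. arXiv:1912.11436.
- A. Xu. Continuity of generalized entropy and statistical learning. arXiv:2012.15829, 2021.

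## A Proof of Theorem 5.1

Condition on the pool features, the analyst's randomness and the labeled initialization sample. Under $H_0$, the remaining labels are i.i.d. with law $P(z)$. The test is now a fixed finite binary tree. Its nodes are the strings $v=z_1\cdots z_n$ of answers, and its leaves are the strings at which it stops.

Give $v$ the weight $q(v)=\prod_{i\le n}Q_i(z_i\mid\mathbf s_i)$. The root has weight one, and each parent's weight is split between its two children. Hence the leaves have total weight one.

The test reaches $v$ exactly when $n$ specified, distinct items carry the labels $z_1,\dots,z_n$. This has probability $\prod_iP(z_i)\le\hat P(v)$. At a rejecting leaf, $\hat P(v)\le\alpha q(v)$. Therefore

$$P_0(\text{reject})\le\sum_{v\text{ rejecting}}\hat P(v)\le\alpha\sum_{v\text{ leaf}}q(v)=\alpha .$$

Average over the conditioning. For an unlimited budget, let $N_q\to\infty$. ∎

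## B Proof of Theorem 5.4

### B.1 A preliminary

We use the strong law for martingale differences in the following form. If $Y_n$ is adapted and, almost surely, $\sup_n\mathbb E[Y_n^2\mid\mathcal F_{n-1}]<\infty$ and $\mathbb E[Y_n\mid\mathcal F_{n-1}]\to y$, then $\frac1n\sum_{i\le n}Y_i\to y$ almost surely.

This follows from Hall and Heyde (1980, Theorem 2.18), applied to the centered variables. To ensure integrability, set to zero the terms whose conditional second moment exceeds $K$, and then let $K\to\infty$.

### B.2 The proof

**Maximizing MI.** Let $\ell$ be the affine function that agrees with $h$ at $a$ and $b$. By concavity, $h\ge\ell$ on $[a,b]$. For any law $g$, with $u=\int\eta\,dg$, equation (1) gives

$$I(g)\le h(u)-\int\ell(\eta)\,dg=h(u)-\ell(u), \tag{4}$$

with equality if $g$ is concentrated on $\mathcal S_{q_0}\cup\mathcal S_{q_1}$.

The strictly concave function $h-\ell$ vanishes at $a$ and $b$. It therefore has a positive maximum at an interior point $u^*=(1-\lambda)a+\lambda b$. Any $p^*$ giving mass $1-\lambda$ to $\mathcal S_{q_0}$ and mass $\lambda$ to $\mathcal S_{q_1}$ attains this maximum in (4).

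**Existence of the scheme.** Within each of the two sets, spread the mass proportionally to $p$ if the set has positive probability, and otherwise over a countable dense subset. Then $p_n\equiv p^*$ is a consistent bimodal query, and $Q_n\equiv P$ is a consistent predictor.

**Convergence.** Take any scheme and predictors as in the theorem. With $\bar Z_n$ the mean of the first $n$ labels, (2) reads

$$\overline W_n=-h(\bar Z_n)+\frac1n\sum_{i\le n}Y_i,\qquad Y_i=\log\frac1{P(Z_i\mid\mathbf S_i)}+\log\frac{P(Z_i\mid\mathbf S_i)}{Q_i(Z_i\mid\mathbf S_i)} .$$

The conditional mean of $Z_i$ is $\int\eta\,dp_i$. The first term of $Y_i$ has conditional mean $\int h(\eta)\,dp_i$, and its conditional second moment is bounded because $x\log^2x$ is bounded on $(0,1]$. The second term has conditional second moment $e_i\to0$, so its conditional mean also tends to zero. By (3) and the strong law,

$$\overline W_n\to-h\Big(\int\eta\,dp^*\Big)+\int h(\eta)\,dp^*=-I^* .\qquad∎$$

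**Remark B.1 (Sampling from the pool).** The scheme can be run by scanning an infinite i.i.d. pool. If both sets have positive probability, toss a coin of bias $\lambda$ and take the next pool point in the chosen set. If $\eta$ is continuous, draw a target from $p^*$ and take the next pool point within distance $1/n$ of it. Such a point exists almost surely because the target lies in $\mathcal S$, and the resulting $p_n$ converge weakly to $p^*$.

## C Proof of Theorem 5.10

### C.1 A preliminary

**Lemma C.1.** *For any laws $u,v$ on $\{0,1\}$,*

$$H(u,v)-H(v,v)\le d(u,v).$$

*Proof.* The left side is $\sum_z(u_z-v_z)\log(1/v_z)$. A term can be positive only if $u_z>v_z$, which holds for at most one $z$. For that $z$, write $x=u_z$ and $y=v_z$. If $y=0$, then $d(u,v)=\infty$.

Otherwise put $t=\log(x/y)$ and $T=\log(1/y)$, so that $0<t\le T$. Since $\sinh$ is convex on $[0,\infty)$ and vanishes at zero,

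$$\frac{x-y}{\sqrt{xy}}=2\sinh\frac t2\le\frac tT\cdot2\sinh\frac T2\le\frac{t}{T\sqrt y}.$$

Thus $(x-y)T\le\sqrt x\,t\le d(u,v)$. ∎

### C.2 The proof

**The variance, and the mean for the baseline.** For $A\in\mathcal P\cup\{\mathcal S\}$, split the evidence as

$$X=\log\frac{P(Z\mid\mathbf S)}{P(Z\mid A)}+\log\frac{Q(Z\mid\mathbf S)}{P(Z\mid\mathbf S)} .$$

The first term has mean $I(A)$ and standard deviation at most $\sigma$. The second has second moment at most $\epsilon_1$; for $A=\mathcal S$, average over the cells. Hence $\nu\le\sigma+\sqrt{\epsilon_1}$ for both tests, and $\mathbb EX\ge I-\sqrt{\epsilon_1}$ for the baseline.

**The mean for the active test.** Apply Lemma C.1 in both directions, using Gibbs' inequality for the first step of the second line:

$$\begin{aligned}H(P_{\mathbf s},Q_{\mathbf s})&\le H(Q_{\mathbf s},Q_{\mathbf s})+d(P_{\mathbf s},Q_{\mathbf s}),\\ H(Q_{\mathbf s},Q_{\mathbf s})\le H(Q_{\mathbf s},P_{\mathbf s})&\le H(P_{\mathbf s},P_{\mathbf s})+d(Q_{\mathbf s},P_{\mathbf s}).\end{aligned}$$

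Subtracting the $\mathbb E_A$-averages of $H(P_{\mathbf S},Q_{\mathbf S})$, $H(Q_{\mathbf S},Q_{\mathbf S})$ and $H(P_{\mathbf S},P_{\mathbf S})$ from $H(Z\mid A)$ gives $\mathbb E_AX$, $\hat I(A)$ and $I(A)$, respectively. Jensen's inequality $\mathbb E_Ad\le(\mathbb E_Ad^2)^{1/2}$ therefore yields, in every cell,

$$\mathbb E_AX\ge\hat I(A)-\sqrt{\epsilon_1},\qquad \hat I(A)\ge I(A)-\sqrt{\epsilon_2}.$$

Let $A^\circ$ be a cell of largest MI. Since $A^*$ maximizes $\hat I$,

$$\mathbb E_{A^*}X\ \ge\ \hat I(A^*)-\sqrt{\epsilon_1}\ \ge\ \hat I(A^\circ)-\sqrt{\epsilon_1}\ \ge\ I+\Delta-\sqrt{\epsilon_1}-\sqrt{\epsilon_2}.$$

So $\mathbb EX\ge m$ for both tests.

**The power.** If $X_1+\dots+X_N\ge\log(1/\alpha)$, the test has rejected by round $N$. By the definition of $r_N$,

$$\text{power}\ \ge\ \Phi\left(\frac{\frac{\log\alpha}{\sqrt N}+\sqrt N\,m}{\nu}\right)-r_N. \tag{5}$$

When $B_N\ge\frac12$, the numerator is nonnegative. We may then enlarge $\nu$ to $\sigma+\sqrt{\epsilon_1}$, which gives the bound $B_N-r_N$.

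For the claim as $N\to\infty$, there are three cases. If $m>0$, then $B_N\ge\frac12$ eventually. If $m<0$, then $B_N\to0$. If $m=0$, then $B_N$ and the right side of (5) both tend to $\frac12$. In each case the power is at least $B_N-o(1)$. ∎
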